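# Counting the Active Variables of High-dimensional Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a function of $D$ variables is drawn from a squared-exponential Gaussian process (GP) and depends on only $d$ of them. We ask how many evaluations it takes to determine $d$ exactly, given its order of magnitude. With noiseless evaluations the answer is $\Theta(d^{2/3})$, for every $D$. At any fixed noise level, $O(d^{2/3}\log^{1/3}d)$ evaluations in two rounds suffice, although identifying the variables then takes $\Omega(d/\log d)$ once $D\ge2d$. The lower bound follows from our main result, a dimension-free inequality: the total influence of the active variables on any adaptive algorithm with $n$ evaluations is $O(n^{3/2})$. The same inequality shows that no design, in any dimension, learns the kernel bandwidth at a rate faster than $n^{-3/2}$.

## 1. Introduction

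We study how to measure the intrinsic dimension of a function that is expensive to evaluate. Many methods for high-dimensional optimization assume that only $d$ of the $D$ inputs matter, and their cost is governed by $d$. One can learn $d$ by finding the active variables and counting them. Is there a cheaper way?

Chen, Castro & Krause (2012) give a reason to think so. Their Hierarchical Diagonal Sampling (HDS) moves a set $I$ of coordinates in unison. Along this diagonal the function is a one-dimensional GP whose bandwidth is determined by the number $a_I$ of active variables in $I$. HDS only tests whether $a_I=0$, but the diagonal encodes $a_I$ itself. Reading it off looks expensive, since one variable changes the bandwidth by a fraction of order $1/d$. Detecting this takes order $d^2$ independent finite differences.

We show that the correct order is $d^{2/3}$. Without noise it is attained on a single diagonal. With noise it is attained, up to a factor $\log^{1/3}d$, by first moving to a point where the function is large. No adaptive choice of points does better.

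**Related Work** The guarantee for HDS is of order $d\log D$, up to polylogarithmic factors. Hellsten et al. (2025) also select variables by testing groups. Exact counting has been studied in Boolean group testing, where the algorithms of Cheng (2011) and Bshouty et al. (2020) use order $d\log d$ tests. We know of no earlier sublinear algorithm, and no lower bound, for counting in the GP model.

Bandwidth estimation has been analyzed in fixed dimension with non-adaptive designs. Loh & Lam (2000) and Xu & Stein (2017) treat exact observations on grids, and Section 3.1 rests on the classical product formula for such grids. Qaqish et al. (2026) obtain sharp logarithmic rates under noise. Our lower bound must also handle adaptivity, growing dimension, and designs that treat the coordinates unequally. It controls the leverage measure of sparse Fourier sums, which Erdélyi et al. (2020) bounded in one dimension. The proof uses a matrix inequality of Gil' (2003), Talagrand's comparison theorem, and a stopping argument in the style of Lenglart (1977). The idea of moving to a region of strong signal before measuring appears in bandit phase retrieval (Lattimore & Hao, 2021).

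## 2. Model and Problem Statement

We use the model of Chen et al. (2012), rescaled to unit variance and bandwidth. The function $f:[-R,R]^D\to\mathbb R$ is drawn once from a centered GP with kernel
$$K_{\mathcal A}(x,x')=\exp\Big(-\tfrac12\sum_{i\in\mathcal A}(x_i-x_i')^2\Big),$$
where the active set $\mathcal A$ is unknown. An algorithm chooses $n$ points, adaptively and possibly at random, and observes $y_t=f(x_t)+\epsilon_t$. The noise is i.i.d. $\mathcal N(0,\sigma^2)$ with known $\sigma\ge0$. Let $P_{\mathcal A}$ be the law of the transcript.

Put $d=|\mathcal A|$ and $a_I=|\mathcal A\cap I|$. The algorithm is given an integer $\bar d$ with $\bar d/2\le d\le\bar d$ and outputs an integer $\hat d$. It *counts with tolerance $k$* if $|\hat d-d|<k$, so $k=1$ means exact counting. We write $\mathbf 1_I$ for the indicator vector of $I$ and $\mathrm{TV}$ for total variation distance. The letters $c,C$ denote positive absolute constants that may change between lines.

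For comparison, consider recovering $\mathcal A$ at fixed $R$ and $\sigma>0$. Each evaluation carries at most $\frac12\log(1+\mathbb E\sup f^2/\sigma^2)=O(\log d)$ nats. By Fano's inequality, recovery needs $\Omega(d/\log d)$ evaluations when $D\ge2d$.

## 3. Variable Counting

### 3.1. Counting on a Single Diagonal

Sample $f$ at closely spaced points of the main diagonal. Given $t$ earlier values, the next has conditional variance roughly proportional to $d^t$. One more active variable changes this variance by a fraction $t/d$. The evidence from $n$ samples is therefore of order $\sum_t(t/d)^2\asymp n^3/d^2$.

**Theorem 3.1.** *Let $\sigma=0$. Evaluate $f$ at $th\mathbf 1$ for $t=0,\dots,n-1$, where $h=\min\{R/n,(n\bar d)^{-1/2}\}$.*

***Exact counting:*** *For $2\le n\le\bar d$, maximum likelihood over $\{1,\dots,\bar d\}$ satisfies*
$$P(\hat d\ne d)\le3\exp(-cn^3/\bar d^{\,2}).$$

***Approximate counting:*** *For each $\delta>0$ there is $B$ such that, for all $1\le k\le\bar d$, the design with $n=\lceil B(\bar d/k)^{2/3}\rceil$ permits counting with tolerance $k$ and error probability at most $\delta$.*

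The proof (Appendix A) bounds the Hellinger affinity between two counts using only the conditional variances. These variances are exponentially small, so noisy evaluations call for another method.

### 3.2. Counting from a High Point

Suppose $f(x^*)=H$ is large. A step of size $z$ along the diagonal of a block $I$ of unused coordinates lowers the expected value to $He^{-a_Iz^2/2}$. The fluctuation remains of order one, so a single evaluation measures $a_I$ to relative accuracy about $1/H$.

With $N$ finite differences we can reach $H\asymp\sqrt N$ without knowing $\mathcal A$. With $N$ blocks, each count is about $d/N$, and its error is about $d/N^{3/2}$. Once this is below $1/2$, rounding removes it.

> **Algorithm 1** Climb and Count
>
> **Input:** $\bar d$ and $N$. Set $z=\sqrt{N/\bar d}$.
>
> Assign each coordinate independently and uniformly to one of the blocks $J_1,\dots,J_N,I_1,\dots,I_N$.
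>
> **Round 1:** Observe $\Delta_j=y(z\mathbf 1_{J_j})-y(-z\mathbf 1_{J_j})$ for all $j$. Set $x^*=zN^{-1/2}\sum_j\operatorname{sign}(\Delta_j)\mathbf 1_{J_j}$.
>
> **Round 2:** Observe $Y_0=y(x^*)$ and $Y_j=y(x^*+z\mathbf 1_{I_j})$ for all $j$. Estimate $a_{I_j}$ by the integer nearest to $2z^{-2}\log|Y_0/Y_j|$.
>
> In parallel, run both rounds with the $I$'s and $J$'s exchanged.
>
> **Output:** the sum of the $2N$ estimates.

**Theorem 3.2.** *Let $N=\lceil C_0(1+\sigma^2)^{2/3}\bar d^{\,2/3}\log^{1/3}\bar d\,\rceil$, where $C_0$ is a large absolute constant. If $\bar d\ge d_0(\sigma,R)$, then for every $D$, Algorithm 1 uses $6N+2$ evaluations and returns $d$ with probability at least $1-1/\bar d$.*

Counting is thus polynomially cheaper than selection. The proof is in Appendix A.

## 4. Lower Bounds

The two methods exploit different effects, yet have the same exponent. The following theorem explains why.

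**Theorem 4.1.** *For every $D$, $R$, $\mathcal A$ and $\sigma\ge0$, every algorithm with $n$ evaluations satisfies*
$$\sum_{i\in\mathcal A}\mathrm{TV}\big(P_{\mathcal A},P_{\mathcal A\setminus\{i\}}\big)\le Cn^{3/2}.$$

Let $\bar P_a$ be the average of $P_{\mathcal A}$ over all sets of size $a$. Deleting a random element of a uniform set leaves a uniform set, so
$$\mathrm{TV}(\bar P_a,\bar P_{a-1})\le Cn^{3/2}/a.\tag{1}$$

**Corollary 4.1.** *Let $D\ge\bar d$ and let $1\le k\le\bar d/4$ be an integer. An algorithm that counts with tolerance $k$, with probability at least $2/3$ for every admissible $\mathcal A$, needs $n\ge c(\bar d/k)^{2/3}$.*

Indeed, such an algorithm forces $\mathrm{TV}(\bar P_{\bar d},\bar P_{\bar d-2k})\ge1/3$, while (1) bounds this distance by $Ckn^{3/2}/\bar d$. Together with Theorem 3.1, this shows that the noiseless sample complexity is $\Theta((d/k)^{2/3})$, and that the order $n^{3/2}$ in Theorem 4.1 is sharp.

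**Corollary 4.2.** *Let $P^\theta$ be the transcript law under the kernel $e^{-\theta|x-x'|^2/2}$. In every dimension, every algorithm with $n$ evaluations satisfies $\mathrm{TV}(P^\theta,P^{\theta'})\le Cn^{3/2}|\log(\theta/\theta')|$.*

**The Geometry of a Design:** Write $\iota=\sqrt{-1}$. Let $x_1,\dots,x_n$ be distinct points of a Euclidean space with standard Gaussian measure $\gamma$. Apply Gram–Schmidt in $L^2(\gamma)$ to the functions $e^{\iota\langle x_t,\omega\rangle}$, obtaining $\varphi_1,\dots,\varphi_n$. The *leverage measure* is $\rho=\sum_t|\varphi_t|^2\gamma$. It has total mass $n$.

**Proposition 4.1.** *If the vectors $u_i$ lie in the span of $x_1,\dots,x_n$ and $\sum_iu_iu_i^T\preceq I$, then*
$$\sum_i\Big(\int\langle u_i,\omega\rangle^4\,d\rho\Big)^{1/2}\le Cn^{3/2}.$$

The proof (Appendix B) shows that a design can be very sensitive in only a few directions: the $r$-th eigenvalue of $\int\omega\omega^Td\rho$ is $O(n^2/r^2+n)$. Appendix C bounds the influence of variable $i$ by the expectation of the $i$-th summand, plus terms that total $O(n^{3/2})$. There $u_i$ is the projection of the $i$-th coordinate vector onto the span of the queries. This yields Theorem 4.1 and Corollary 4.2.

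## 5. Conclusions

We determined the noiseless sample complexity of counting active variables up to constant factors. Equally spaced points on one diagonal are optimal in order among all adaptive designs. Fixed noise leaves the exponent $2/3$ for exact counting unchanged. Our noisy bounds differ by a factor $\log^{1/3}d$, and we have not settled whether that factor is necessary.

## Appendix A. Proofs for Section 3

**Proof of Theorem 3.1.** Let $p_a$ be the density of the data when $a\le\bar d$ variables are active, and put $q=e^{-ah^2}$. The covariance entries are $q^{(s-t)^2/2}=q^{s^2/2}q^{-st}q^{t^2/2}$. By Vandermonde's formula, each leading principal minor equals $\prod_{s<t}(1-q^{t-s})$, the product being over its indices. Hence observation $t$ has conditional variance
$$v_t(a)=\prod_{j=1}^t(1-e^{-jah^2}).$$
Since $jah^2\le1$ and $x/(e^x-1)\ge1/2$ on $(0,1]$, we have $\partial_a\log v_t\ge t/(2\bar d)$.

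Two normal densities with variances $v,v'$ have Hellinger affinity at most $\cosh(\frac12\log(v/v'))^{-1/2}$, whatever their means. Integrating out the observations from last to first gives
$$p_a\{p_{a'}\ge p_a\}\le\int\sqrt{p_ap_{a'}}\le e^{-\psi(|a-a'|)},\qquad\psi(x)=\frac12\sum_{t<n}\log\cosh\frac{tx}{4\bar d}.$$
The function $\psi$ is increasing, and convexity gives $\psi(jx)\ge j\psi(x)$ for $j\ge1$. For $n\ge2$ we also have $\psi(x)\ge cn\min\{nx/\bar d,(nx/\bar d)^2\}$. So the maximum likelihood estimate errs with probability at most
$$\min\Big\{1,\ 2\sum_{j\ge1}e^{-j\psi(1)}\Big\}\le3e^{-\psi(1)},$$
which proves the first claim.

For the second, take $B\ge2$ and note that $\psi(k/2)\ge cB^2$. Maximize the likelihood over the positive integers of the form $\bar d-j\lceil k/B^2\rceil$, $j\ge0$. Let $a$ be the least such integer with $a\ge d$, so that $a-d<k/B^2<k/2$. By (1), whose proof does not use this theorem,
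$$\mathrm{TV}(p_a,p_d)\le Cn^{3/2}k/(B^2d)\le CB^{-1/2}.$$
Each window $jk/2\le|a'-a|<(j+1)k/2$ contains at most $B^2+2$ candidates. The error probability is therefore at most $CB^{-1/2}+(B^2+2)\sum_{j\ge1}e^{-cjB^2}$, which is below $\delta$ for large $B$. ∎

**Proof of Theorem 3.2.** For large $\bar d$ we have $z\le R$, so all queries are feasible. For each block $I$, the quantity $r_I=z^2a_I$ has mean in $[1/4,1/2]$. By Chernoff's bound, all $r_I$ lie in $[1/8,1]$ except with probability $4Ne^{-c\bar d/N}$. Condition on such a partition.

*Round 1.* Write $r_j=r_{J_j}$ and $\bar r=N^{-1}\sum_jr_j$. For $j\ne j'$, the four kernel values in $\operatorname{Cov}(\Delta_j,\Delta_{j'})$ cancel. So the $\Delta_j$ are independent centered normals, with variances $v_j\le2(1+\sigma^2)$. For fixed signs $s_j$ and $x_s=zN^{-1/2}\sum_js_j\mathbf 1_{J_j}$,
$$\operatorname{Cov}(f(x_s),\Delta_j)=2s_je^{-(\bar r+r_j)/2}\sinh(r_j/\sqrt N).$$
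Given the $\Delta_j$, the value $H=f(x^*)$ is thus normal, with variance at most one and mean at least $cN^{-1/2}\sum_j|\Delta_j|/v_j$. Also $\sum_j|\Delta_j|/\sqrt{v_j}\ge N/2$ except with probability $e^{-cN}$. Hence $H\ge c\sqrt{N/(1+\sigma^2)}$ except with probability $2e^{-cN/(1+\sigma^2)}$.

*Round 2.* Let $I$ be one of the $I_j$. If $x,x'$ are supported on $\bigcup_jJ_j$, then $K_{\mathcal A}(x+z\mathbf 1_I,x')=e^{-r_I/2}K_{\mathcal A}(x,x')$. So $f(x+z\mathbf 1_I)-e^{-r_I/2}f(x)$ has variance at most one and is independent of $(\Delta_j)_j$. It follows that
$$Y_0=H+\eta_0,\qquad Y_j=e^{-r_{I_j}/2}H+\eta_j,$$
where each $\eta_j$ is a centered normal with variance at most $1+\sigma^2$. Except with probability $2(N+1)\bar d^{-9/2}$, all $|\eta_j|$ are at most $3\sqrt{(1+\sigma^2)\log\bar d}$. On these events, for large $\bar d$ and $C_0$,
$$\Big|2z^{-2}\log|Y_0/Y_j|-a_{I_j}\Big|\le\frac{C\max_l|\eta_l|}{z^2H}\le\frac{C(1+\sigma^2)\bar d\sqrt{\log\bar d}}{N^{3/2}}<\frac12.$$
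The same argument applies to the exchanged run. For large $\bar d$, the failure probabilities sum to at most $1/\bar d$. ∎

## Appendix B. Proof of Proposition 4.1

We may work in $F=\operatorname{span}(x_1,\dots,x_n)$, which has dimension at most $n$. Let $V\subset L^2(\gamma)$ be the complex span of the $\varphi_t$. For a unit vector $p\in V$, let $\mu_p$ be the probability measure $|p|^2\gamma$. Cauchy–Schwarz gives $\mu_p\le\rho$.

The directional derivative $\partial_u$ maps $V$ to itself. Let $\partial_u^*$ be its adjoint on $V$. By Gaussian integration by parts, $Q_u=\partial_u+\partial_u^*$ is multiplication by $\langle u,\omega\rangle$ followed by projection onto $V$. Put
$$\kappa(u)=\|Q_u\|_{\rm op}=\max_p\Big|\int\langle u,\omega\rangle\,d\mu_p\Big|.$$

**Lemma B.1.** *Let $u\ne0$.*

*(a) For every unit $p\in V$ and $s\ge0$, $\ \mu_p\{|\langle u,\omega\rangle|>\kappa(u)+s\}\le2e^{-s^2/(2|u|^2)}$.*

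*(b) If $|u|=1$, then $\kappa(u)^4\le108\int\langle u,\omega\rangle^2d\rho$.*

*Proof.* Write $\kappa=\kappa(u)$. Since $e^{s\partial_u}p=p(\cdot+su)$,
$$\Lambda(s):=\log\|e^{s\partial_u}p\|^2=\log\int e^{s\langle u,\omega\rangle}d\mu_p-\frac{s^2|u|^2}2.$$
The derivative $\Lambda'(s)$ is a Rayleigh quotient of $Q_u$, so $\Lambda(s)\le\kappa|s|$. Chernoff's bound gives (a).

For (b), replace $u$ by $-u$ if necessary and choose $p$ with $\Lambda'(0)=\kappa$. Convexity of $\Lambda(s)+s^2/2$ gives $\Lambda(\kappa)\ge\kappa^2/2$. Hence $\|e^{\kappa\partial_u}\|_{\rm op}\ge e^{\kappa^2/4}$.

In the basis $(\varphi_t)$, the matrix of $\partial_u$ is upper triangular with imaginary diagonal entries $\iota\langle x_t,u\rangle$. Let $U$ be its strictly upper part. Then $Q_u=U+U^*$, so in Frobenius norm
$$2\|U\|_F^2=\|Q_u\|_F^2\le\int\langle u,\omega\rangle^2d\rho.$$

We now use Gil's bound on a matrix exponential, and include its proof. By the Lie product formula, the entries of $e^{\kappa\partial_u}$ are dominated in modulus by those of $e^{\kappa|U|}$, where $|U|$ is the entrywise modulus. Let $c_t$ be the norm of column $t$ of $U$. For a unit row vector $w$, let $g_j(t)$ be the squared norm of the first $t$ entries of $w|U|^j$. Cauchy–Schwarz gives $g_j(t)\le\sum_{s\le t}c_s^2\,g_{j-1}(s-1)$. Iterating,
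$$g_j(n)\le\sum_{s_1<\dots<s_j}c_{s_1}^2\cdots c_{s_j}^2\le\frac{\|U\|_F^{2j}}{j!}.$$
Using $\sum b_j^{3/2}\le(\sum b_j)^{3/2}$ for $b_j\ge0$, we obtain
$$e^{\kappa^2/4}\le\sum_{j\ge0}\frac{(\kappa\|U\|_F)^j}{(j!)^{3/2}}\le\exp\Big(\tfrac32(\kappa\|U\|_F)^{2/3}\Big).$$
Thus $\kappa^4\le216\|U\|_F^2$. ∎

The next step uses Talagrand's comparison theorem (Vershynin, 2018, Theorems 8.5.5 and 8.6.1) in this form. Suppose a symmetric random vector $W$ satisfies $P(|\langle u,W\rangle|>s)\le2e^{-s^2/4}$ for all unit $u$ and $s\ge0$. Then every seminorm $\|\cdot\|_*\le|\cdot|$ satisfies
$$P\Big(\|W\|_*>C\Big(\int\|\omega\|_*\,d\gamma+s\Big)\Big)\le2e^{-s^2}\qquad(s\ge0).$$

**Lemma B.2.** *Let $E\subseteq F$ be a subspace, let $\omega_E$ denote projection onto it, and let $\kappa_E$ be the maximum of $\kappa$ on its unit sphere. If a seminorm satisfies $\|\omega\|_*\le|\omega_E|$, then for every unit $p\in V$,*
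$$\Big(\int\|\omega\|_*^4\,d\mu_p\Big)^{1/4}\le C\Big(\int\|\omega\|_*\,d\gamma+\kappa_E+1\Big).$$

*Proof.* For unit $u\in E$, Lemma B.1(a) gives $\mu_p\{|\langle u,\omega\rangle|>s\}\le2e^{\kappa_E^2/2-s^2/4}$. Draw $\omega\sim\mu_p$. With probability $e^{-\kappa_E^2/2}$, independently of $\omega$, let $W$ be $\omega_E$ times a random sign. Otherwise let $W=0$. The comparison theorem applies to $W$, and $\|\omega\|_*=\|\omega_E\|_*$. Therefore
$$\mu_p\Big\{\|\omega\|_*>C\Big(\int\|\cdot\|_*\,d\gamma+s\Big)\Big\}\le2e^{\kappa_E^2/2-s^2}.$$
Integrate this tail bound over $s\ge\kappa_E$. ∎

**Eigenvalue decay.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\int\omega\omega^Td\rho$. For each power of two $r\le\dim F$, let $E_r$ be spanned by the eigenvectors with index in $[r,2r)$. Lemma B.1(b) gives $\kappa_{E_r}^2\le C\sqrt{\lambda_r}$. Apply Lemma B.2 to $|\omega_{E_r}|$ and sum over $p=\varphi_1,\dots,\varphi_n$:
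$$\sum_{r\le j<2r}\lambda_j\le Cn\big(r+\sqrt{\lambda_r}\big).$$
This gives $\lambda_1\le Cn^2$, and $\lambda_{2r}\le Cn(1+\sqrt{\lambda_r}/r)$ whenever $2r\le\dim F$.

Put $m_r=n/r+\sqrt n$. If $\sqrt{\lambda_r}\le Bm_r$ with $B\ge1$, then $\lambda_{2r}\le2CBm_r^2\le8CBm_{2r}^2$. Induction with a large absolute $B$ gives $\sqrt{\lambda_r}\le Bm_r$ for all these $r$. Hence
$$\kappa_{E_r}^2\le Cm_r.\tag{2}$$

**Summation.** Let $u_{i,r}$ be the projection of $u_i$ onto $E_r$, so that $\sum_i|u_{i,r}|^2\le r$. Omitting zero vectors, define a seminorm by
$$\|\omega\|_*^4=\sum_i\frac{\langle u_{i,r},\omega\rangle^4}{|u_{i,r}|^2}\le|\omega_{E_r}|^2\sum_i\langle u_i,\omega_{E_r}\rangle^2\le|\omega_{E_r}|^4.$$
We have $\int\|\omega\|_*^4d\gamma\le3r\le3m_r^2$. Lemma B.2 and (2) then give $\int\|\omega\|_*^4d\rho\le Cnm_r^2$. By Cauchy–Schwarz,
$$\sum_i\|\langle u_{i,r},\cdot\rangle\|_{L^4(\rho)}^2\le C\sqrt{rn}\;m_r=C\big(n^{3/2}r^{-1/2}+nr^{1/2}\big).$$
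Finally, Minkowski's inequality over the powers of two $r\le n$ gives
$$\Big(\sum_i\|\langle u_i,\cdot\rangle\|_{L^4(\rho)}^2\Big)^{1/2}\le C\sum_r\big(n^{3/4}r^{-1/4}+n^{1/2}r^{1/4}\big)\le Cn^{3/4}.\qquad∎$$

## Appendix C. Proofs of Theorem 4.1 and Corollary 4.2

**Setup.** By conditioning on the noise and the internal randomness, we may assume that the algorithm is deterministic and sees exact values. Under all the laws in Theorem 4.1, only the projections of the queries onto $\mathbb R^{\mathcal A}$ matter. Skipping repeats and adding dummy queries, we may assume that these projections $x_1,\dots,x_n$ are distinct. Expectations are under $P_{\mathcal A}$, and $\mathcal F_t$ is the history after $t$ evaluations.

Let $\mathbf C_t\mathbf C_t^T$ be the Cholesky factorization of the kernel matrix of the first $t$ queries. Put $\xi_{1:t}=\mathbf C_t^{-1}y_{1:t}$. Each $\xi_t$ is standard normal and independent of $\mathcal F_{t-1}$. The functions of Section 4 are $\varphi_{1:t}=\mathbf C_t^{-1}(e^{\iota\langle x_s,\cdot\rangle})_{s\le t}$.

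Fix $i\in\mathcal A$. Let $u_t$ be the projection of the $i$-th coordinate vector onto $\operatorname{span}(x_1,\dots,x_t)$. Put $\ell_t=|u_t|^2$ and $\rho_t=\sum_{s\le t}|\varphi_s|^2\gamma$, and define
$$X_t=\Big(\int\langle u_t,\omega\rangle^4d\rho_t\Big)^{1/2}+\big(\sqrt n+|\xi_{1:t-1}|\big)\ell_t,\qquad X_0=0.$$
Then $X_t$ is $\mathcal F_{t-1}$-measurable. It is also nondecreasing. Indeed, $\ell_t$ and $\rho_t$ increase with $t$, and under $\rho_t/t$ the variable $\langle u_{t+1}-u_t,\omega\rangle$ is centered and independent of $\langle u_t,\omega\rangle$, so Jensen's inequality applies.

We will prove
$$\mathrm{TV}(P_{\mathcal A},P_{\mathcal A\setminus\{i\}})\le C\,\mathbb EX_n.\tag{3}$$
This implies Theorem 4.1. As $i$ varies, the matrices $u_nu_n^T$ sum to a projection of rank at most $n$. By Proposition 4.1, the variables $X_n$ sum to at most $Cn^{3/2}+n(\sqrt n+|\xi_{1:n}|)$, whose expectation is $O(n^{3/2})$.

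Let $L_t$ be the ratio of the Gaussian densities of $y_{1:t}$ under $K_{\mathcal A\setminus\{i\}}$ and $K_{\mathcal A}$, computed at the realized queries. Set $L_t=0$ if the first kernel matrix is singular. Then $L_t$ is a nonnegative supermartingale with $L_0=1$, and the left side of (3) is at most $\mathbb E(1-L_n)_+$.

**A pathwise bound.** Suppose $X_t\le\varepsilon_0$, a small absolute constant, and drop the index $t$ where convenient. Write $\zeta=\langle u,\omega\rangle$. Then $\ell\le\varepsilon_0$, and $\mu_p\le\rho$ gives $\kappa(u)\le\|\zeta\|_{L^4(\rho)}\le1$.

For $\theta\in\{-1,2\}$, the density of $\mathcal N(0,I+\theta uu^T)$ with respect to $\gamma$ is
$$w_\theta=(1+\theta\ell)^{-1/2}\exp\frac{\theta\zeta^2}{2(1+\theta\ell)}.$$
For a real function $g$, let $T[g]=(\int g\,\varphi_r\overline{\varphi_s}\,d\gamma)_{r,s\le t}$. This map preserves order, $T[1]=I$, and $\operatorname{tr}T[g]=\int g\,d\rho$. On the span of the queries, $\langle u,x\rangle$ equals the $i$-th coordinate of $x$. Taking Fourier transforms therefore gives
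$$T[w_\theta]=\mathbf C_t^{-1}\mathbf K_t^{(\theta)}\mathbf C_t^{-T},\tag{4}$$
where $\mathbf K_t^{(\theta)}$ is the matrix of the kernel $K_{\mathcal A}(x,x')e^{-\theta(x_i-x_i')^2/2}$. For $\theta=-1$ this kernel is $K_{\mathcal A\setminus\{i\}}$, and its matrix is nonsingular since $w_{-1}>0$.

For $w=w_{-1}$, the matrix $\begin{pmatrix}T[w]&I\\I&T[1/w]\end{pmatrix}$ is a Gram matrix, so $T[w]^{-1}\preceq T[1/w]$. Also $\log\det T[w]\le\operatorname{tr}T[w-1]$. Hence
$$-2\log L_t=\xi^T(T[w_{-1}]^{-1}-I)\xi+\log\det T[w_{-1}]\le\xi^TT[1/w_{-1}-1]\xi+\int(w_{-1}-1)\,d\rho.\tag{5}$$

We need two scalar inequalities, valid for all real $\zeta$:
$$1/w_{-1}-1\le\tfrac12(w_2-1)+C\ell^2,\tag{6}$$
$$\tfrac12(w_2-1)+(w_{-1}-1)\le C(\ell^2+\zeta^4)e^{\zeta^2}.\tag{7}$$

For (6), put $v=1/w_{-1}$. Then $w_2=\alpha v^\beta$, where
$$\beta=\frac{2(1-\ell)}{1+2\ell},\qquad\alpha=(1+2\ell)^{-1/2}(1-\ell)^{-\beta/2}=1+O(\ell^2).$$
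The function $\frac12(\alpha v^\beta-1)-(v-1)$ is convex on $(0,\infty)$. At $v=1$ it has value $O(\ell^2)$ and slope $O(\ell)$. Its second derivative is at least $1/2$ on $[1/2,2]$. Its minimum is therefore at least $-C\ell^2$.

For (7), insert $\log w_\theta=\frac\theta2(\zeta^2-\ell)+O(\ell^2+\ell\zeta^2)$ into $e^x-1\le x+\frac12x^2e^{x_+}$, and use $\log w_\theta\le\zeta^2+\ell$. The terms linear in $\zeta^2-\ell$ cancel.

By Lemma B.1(a), $\mu_p\{|\zeta|>s\}\le2e^{-s^2/(8\ell)}$ for $s\ge2$ (the case $\ell=0$ is trivial). So the region $|\zeta|>2$ contributes at most $Cn\ell^2$ to the $\rho$-integral of the right side of (7). Elsewhere $e^{\zeta^2}\le e^4$. Thus
$$\int\big[\tfrac12(w_2-1)+(w_{-1}-1)\big]d\rho\le C\Big(n\ell^2+\int\zeta^4d\rho\Big)\le CX_t^2.\tag{8}$$
Put $G=T[w_2]-I$ and $M_t=\xi^TG\xi-\operatorname{tr}G$. Combining (5), (6) and (8), and using $\ell_t|\xi_{1:t-1}|\le X_t$, gives
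$$-2\log L_t\le\tfrac12M_t+CX_t^2+C\ell_t^2\xi_t^2.\tag{9}$$

**Stopping.** For $0<\varepsilon\le\varepsilon_0$, let $\tau=\max\{t\le n:X_t\le\varepsilon\}$. The event $\{t\le\tau\}$ lies in $\mathcal F_{t-1}$.

The kernel in (4) does not depend on $t$, and $\mathbf C_t^{-1}$ is lower triangular. So the matrix $G$ at time $t-1$ is the leading block of the one at time $t$, which is $\mathcal F_{t-1}$-measurable. Consequently
$$M_t-M_{t-1}=G_{tt}(\xi_t^2-1)+2\xi_t\sum_{s<t}G_{ts}\xi_s.$$
On $\{t\le\tau\}$ the entries of $G$ are bounded, because $T[w_2]\succeq0$ has trace at most $3n+C$ by (8). Hence $\mathbb EM_\tau=0$. Similarly,
$$\mathbb E\sum_{t\le\tau}\ell_t^2\xi_t^2=\mathbb E\sum_{t\le\tau}\ell_t^2\le\mathbb EX_\tau^2.$$
Now use $(1-x)_+^2\le2(x-1-\log x)$, the bound $\mathbb EL_\tau\le1$, and (9):
$$\mathbb E(1-L_\tau)_+^2\le\mathbb E[-2\log L_\tau]\le C\,\mathbb EX_\tau^2\le C\,\mathbb E\min(X_n,\varepsilon)^2.$$
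Since $\tau=n$ when $X_n\le\varepsilon$,
$$P(1-L_n>\varepsilon)\le P(X_n>\varepsilon)+C\varepsilon^{-2}\,\mathbb E\min(X_n,\varepsilon)^2.$$
The left side is nonincreasing in $\varepsilon$, and $\int_0^\infty\varepsilon^{-2}\min(X,\varepsilon)^2d\varepsilon=2X$. Therefore
$$\mathbb E(1-L_n)_+\le\frac1{\varepsilon_0}\int_0^{\varepsilon_0}P(1-L_n>\varepsilon)\,d\varepsilon\le C\,\mathbb EX_n.$$
This proves (3) and Theorem 4.1. ∎

**Proof of Corollary 4.2.** Make the reductions of the setup, and rescale so that the two parameters are $1$ and $\theta<1$. Replace each coordinate of each query by $m$ copies scaled by $m^{-1/2}$. This gives an algorithm in dimension $mD$ with $\bar P_{mD}=P^1$. Summing (1),
$$\mathrm{TV}(P^1,\bar P_{\lceil\theta mD\rceil})\le Cn^{3/2}\log(1/\theta).$$
Under the second law, each original coordinate enters the kernel with a weight equal to its fraction of active copies. These weights tend to $\theta$ in probability as $m\to\infty$. The transcript density is pointwise continuous in positive weights, so Scheffé's lemma gives $\bar P_{\lceil\theta mD\rceil}\to P^\theta$ in total variation. ∎
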